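# Two Classes of Coalitional $H_\infty$ Consensus Games Are Solvable in Nearly Linear Time on Every Undirected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point of the coalitional zero-sum game for leader-following consensus is determined by a generalized algebraic Riccati equation (GARE). Standard solvers need time cubic in the number of agents. This paper gives a randomized algorithm whose arithmetic cost is nearly linear in the size of the graph. It estimates the optimal attenuation level to relative accuracy $\mu$, and it builds and evaluates a feedback within a factor $1+\mu$ of that level. For a game with feasibility margin $\mu$, it also applies the GARE solution to a vector with high accuracy. The graph may be any weighted undirected graph in which every agent is connected to the leader. Two classes are covered. The first has identical agents, a neighbor-error cost, and local weights within a ratio $\chi$. The second has different single-input single-output agents and an edge cost, with poles and zeros that are damped except near a list of common frequencies. The cost is polynomial in the agent order, in $1/\mu$, and in $\chi$ or the damping parameters. It is polylogarithmic in the conditioning and the accuracy. Making the dependence on $\chi$ polylogarithmic would give a nearly linear solver for all sparse linear systems.

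**Index Terms:** multi-agent systems, min-max game, robust control, Riccati equation, Laplacian solvers.

## I. Introduction

When followers track a leader under attack, their inputs can be treated as one coalition playing against a coalition of attackers. Ren, Liang, Lv and Duan [1] formulate this game and identify its main obstacle: for $N$ agents of order $n$, the GARE costs $O(N^3n^3)$ to solve. They avoid the obstacle by building the graph Laplacian into the control and attack weights, which splits the GARE into local equations.

That choice changes the game, because it charges for differences between neighboring inputs instead of the energy each agent spends. With ordinary energy weights chosen by each agent, the GARE does not split and its solution is dense. This paper shows that the game can nevertheless be solved in nearly linear time.

### A. Related Works

Graphical games [3] use local costs and do not optimize the global one. Identical agents with identical weights decouple along Laplacian eigenvectors [4], [5], but unequal weights destroy this structure. Closed-form $H_\infty$ controllers exist for special plants, such as symmetric stable ones [6]. Spatial decay of optimal gains [7], [8] justifies truncation under uniform conditioning, which generally fails as the smallest Laplacian eigenvalue tends to zero. A recent distributed iteration approximates the global controller of nonlinear agents through the Hamilton–Jacobi–Bellman equation [9].

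Large-scale Riccati solvers rely on low-rank weights [10], [11] or low-rank off-diagonal blocks [12]. Neither is available for consensus costs on general graphs. Nearly linear algorithms on general graphs exist for Laplacian equations [13], approximate fractional powers [14], and block diagonally dominant equations with fixed block size [15]. We know of no such algorithm for Riccati equations with unequal weights or unequal agents, even without an attacker.

Several ingredients are borrowed. The stage equations in Section III are those of the Riccati ADI method, whose optimal-control interpretation is due to Massoudi, Opmeer and Reis [11]. Eigenvalue shifts and geometric shifts are standard in that literature. Deducing convergence from a comparison between stage cost and value follows Lincoln and Rantzer [16]. Lemma 5 combines the recursion of [13] with the rooted forests of [17], [18].

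### B. Contributions

1. The infinite-horizon game is reduced to a game with polylogarithmically many stages. The finite game approximates both the GARE solution and the optimal attenuation level (Theorem 1, Lemmas 3 and 4).
2. For the two classes in Assumption 2, this yields $H_\infty$ synthesis in nearly linear time (Theorem 2). Only Riccati equations of order at most $n$ are solved. The feedback can also be evaluated by neighbor-to-neighbor messages of polylogarithmic size (Theorem 3).
3. Unrestricted weights in the neighbor-error cost are shown to be as hard as general sparse linear systems (Theorem 4).

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

The undirected graph has $N$ nodes, edge weights $a_{ij}>0$ and Laplacian $L$. The pinning gains are $g_i\ge0$, and $H=L+\operatorname{diag}(g_i)$. Let $m$ be the number of nodes plus the number of edges.

Cost is counted in exact arithmetic operations. As usual, a dense eigenvalue or Riccati problem of order $k$ is charged $O(k^3)$. A Hermitian matrix $\mathcal Z$ is an *$\varepsilon$-inverse* of $\mathcal K\succ0$ if $(1-\varepsilon)\mathcal K^{-1}\preceq\mathcal Z\preceq(1+\varepsilon)\mathcal K^{-1}$. Four known facts are used.

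- **F1** [13]. If $\mathcal B\preceq\mathcal K\preceq\Lambda\mathcal B$, Chebyshev iteration applies a fixed $\varepsilon$-inverse of $\mathcal K$ using $O(\sqrt\Lambda\log(2/\varepsilon))$ products with $\mathcal K$ and $\mathcal B^{-1}$. It uses no inner products.
- **F2** [19]. Given a spanning tree, let $\operatorname{res}(e)$ be the sum of $1/a_f$ along the tree path joining the ends of $e$. For a connected graph with $m'$ edges, a tree with $\sum_ea_e\operatorname{res}(e)\le m'\operatorname{polylog}m'$ can be found in time $m'\operatorname{polylog}m'$.
- **F3** [20]. A Laplacian on $k$ nodes can be approximated within a factor 2 in the semidefinite order by one with $k\operatorname{polylog}(k/\pi_0)$ edges. This takes nearly linear time and fails with probability at most $\pi_0$.
- **F4** [21]. From a random start, $O(\mu^{-1}\log(k/\mu))$ power iterations estimate the norm of a $k\times k$ positive semidefinite matrix to relative accuracy $\mu$, with probability at least $0.999$.

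### B. Problem Formulation

Let $x_i$ be the deviation of agent $i$ from the motion in which it follows the leader exactly:
$$\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i .$$
All local dimensions are at most $n$. Symbols without an index denote stacked vectors and block-diagonal matrices. The controls minimize, and the attacks maximize,
$$\int_0^\infty\big(x^TQx+u^TRu-w^T\Gamma w\big)\,dt,$$
where $R=\operatorname{diag}(R_i)\succ0$ and $\Gamma=\operatorname{diag}(\Gamma_i)\succ0$. The coupling weight $Q$ is specified below.

**Assumption 1.** Every agent is connected to the leader, so that $H\succ0$. Each $(A_i,B_i,C_i)$ is controllable and observable.

**Assumption 2.** One of the following holds.

**(N) Neighbor-error cost.** The triples $(A_i,B_i,C_i)$ are identical. With $\delta=(H\otimes I)x$,
$$x^TQx=\sum_i\delta_i^TQ_i\delta_i,\qquad C_1^TC_1\preceq Q_i\preceq\chi C_1^TC_1,\qquad R_0\preceq R_i\preceq\chi R_0 .$$

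**(E) Edge cost.** The signals $u_i,y_i$ are scalar, and
$$x^TQx=y^THy=\sum_{\{i,j\}}a_{ij}(y_i-y_j)^2+\sum_ig_iy_i^2 .$$
There are a finite set $\Omega\subset\mathbb R$ containing $0$ and a number $\zeta\in(0,1]$ with the following property. Every pole and zero $a$ of every $\phi_i(s)=C_i(sI-A_i)^{-1}B_i$ satisfies $|\operatorname{Re}a|\ge\zeta|a-\mathrm j\omega_0|$ for some $\omega_0\in\Omega$.

**Remark 1.** Case (N) is the model of [1] with ordinary energy weights. In case (E), the agents may have different orders, unstable poles, nonminimum-phase zeros and arbitrary $R_i>0$. Real poles and zeros always qualify, with $\Omega=\{0\}$ and $\zeta=1$. Undamped leader modes are handled by adding their frequencies to $\Omega$. The matrices $D_i,\Gamma_i$ are unrestricted in both cases.

We absorb $\Gamma^{-1/2}$ into $D$, so that $\Gamma=I$. Write $|z|^2=x^TQx+u^TRu$, where $z$ lists the weighted neighbor errors (or edge differences and pinning terms) and the weighted inputs. Computing $z$ takes $m\operatorname{poly}(n)$ operations. The GARE at level $\gamma$ is
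$$A^TP+PA+Q-PBR^{-1}B^TP+\gamma^{-2}PDD^TP=0. \tag{1}$$
Let $\gamma_*$ be the infimum of the levels at which (1) has a solution $P\succeq0$. This is the optimal $L_2$ gain from $w$ to $z$ under state feedback [2].

Unless stated otherwise, $\gamma=1$. A solution is *stabilizing* if $A-BR^{-1}B^TP+DD^TP$ is Hurwitz. The min-max strategies are then $u=-R^{-1}B^TPx$ and $w=D^TPx$.

**Problem 1.** Given $\mu,\varepsilon\in(0,1/2)$:

1. Find $\tilde\gamma$ with $|\tilde\gamma-\gamma_*|\le\mu\gamma_*$.
2. If $\gamma_*^2\le1-\mu$, build a procedure that applies a fixed symmetric $\tilde P$ with $\|\tilde P-P\|\le\varepsilon$, where $P$ is the stabilizing solution.
3. Build a procedure that evaluates a stabilizing linear state feedback with $L_2$ gain at most $(1+\mu)\gamma_*$.

Conditioning is measured from local data. Let $X_i\succ0$ solve
$$A_i^TX_i+X_iA_i+C_i^TC_i=X_iB_iB_i^TX_i .$$
Put $F_i=B_i^TX_i$, and choose $O_i$ with $A_i-O_iC_i$ Hurwitz. Let $\kappa\ge2$ be a known upper bound on:

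- the norms of $H^{\pm1},A_i,B_i,C_i,O_i,R_i^{\pm1},X_i^{\pm1}$;
- the integrals $\int_0^\infty\|e^{Mt}\|^2dt$ for $M=A_i-B_iF_i$ and $M=A_i-O_iC_i$;
- the ratio $\chi$, in case (N).

The symbol $\mathcal P$ denotes any quantity bounded by a fixed polynomial in
$$n,\qquad 1/\mu,\qquad \log(\kappa/\varepsilon),\qquad\text{and }\chi\text{ in case (N), or }|\Omega|/\zeta\text{ in case (E)}.$$

Let $P_0$ be the stabilizing solution for $D=0$. Then $V_0(x)=x^*P_0x$ is the optimal attack-free cost. Put $A_\circ=A-BR^{-1}B^TP_0$.

**Lemma 1.** There are $\bar\kappa=\kappa^{O(1)}$ and a symmetric matrix $S$ such that $\bar\kappa^{-1}I\preceq P_0,S\preceq\bar\kappa I$ and
$$2\operatorname{Re}x^*S(Ax+Bu)\le|z|^2-|x|^2/\bar\kappa\quad\text{for all }x,u. \tag{2}$$
Every solution $P\succeq0$ of (1), at any level, satisfies $P\succeq P_0$ and makes $A-BR^{-1}B^TP$ Hurwitz. Moreover, $\|D\|\le\bar\kappa\gamma_*$.

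*Proof.* The form $|z|^2$ is within a factor $\kappa^{O(1)}$ of $|y|^2+|u|^2$. Hence $P_0$ is within that factor of $\operatorname{diag}(X_i)$.

Let $G$ solve $(A-OC)^TG+G(A-OC)=-I$. Then $\|G^{\pm1}\|\le\kappa^{O(1)}$, and
$$2\operatorname{Re}x^*G(Ax+Bu)=-|x|^2+2\operatorname{Re}x^*G(Oy+Bu)\le-\tfrac12|x|^2+\kappa^{O(1)}|z|^2 .$$
Scaling $G$ gives $S$.

With $u=-R^{-1}B^TPx$ and $w=0$, equation (1) gives $\frac d{dt}x^TPx\le-|z|^2$. Thus $P\succeq P_0$, and $P+S$ is a strict Lyapunov matrix. Finally, multiplying (1) by $P^{-1}$ on both sides gives
$$\gamma^{-2}DD^T\preceq BR^{-1}B^T-AP^{-1}-P^{-1}A^T\preceq\kappa^{O(1)}I.\qquad\blacksquare$$

## III. A Finite Game for the Global Min-Max Strategies

Fix complex *shifts* $p_1,\dots,p_d$ with positive real parts, and repeat them periodically. Put $c_k=\sqrt{2\operatorname{Re}p_k}$. A *trajectory* is a complex solution of
$$(p_kI-A)\hat x_k=c_kx_{k-1}+Bu_k+Dw_k,\qquad x_k=c_k\hat x_k-x_{k-1}. \tag{3}$$
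Here $k$ indexes stages and $x_0$ is the initial state of the network. The output $z_k$ is formed from $(\hat x_k,u_k)$. Norms and inner products of sequences are summed over stages. Define
$$\beta(s)=\prod_{k=1}^d\frac{\bar p_k+s}{p_k-s}.$$
Then $|\beta|=1$ on the imaginary axis and $|\beta|<1$ to its left. Under a feedback on $\hat x_k$ with Hurwitz closed-loop matrix $A_c$, equations (3) are uniquely solvable and $x_d=\beta(A_c)x_0$.

**Lemma 2.** Every trajectory and every symmetric $X$ satisfy
$$x_k^*Xx_k-x_{k-1}^*Xx_{k-1}=2\operatorname{Re}\hat x_k^*X(A\hat x_k+Bu_k+Dw_k). \tag{4}$$
If $P$ solves (1) and $V(x)=x^*Px$, then over $q$ stages
$$\|z\|^2-\|w\|^2=V(x_0)-V(x_q)+\|u+R^{-1}B^TP\hat x\|_R^2-\|w-D^TP\hat x\|^2. \tag{5}$$

*Proof.* By (3), both sides of (4) equal $2\operatorname{Re}\hat x_k^*X(p_k\hat x_k-c_kx_{k-1})$. For (5), take $X=P$, use (1), complete the squares and sum. ∎

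Thus the same $P$ satisfies the stage identity exactly, whatever the shifts.

Call the shifts **$\alpha$-good**, where $0<\alpha\le1$, if every attack-free trajectory over one period satisfies
$$\|z\|^2\ge\alpha V_0(x_0).$$

Now use $\ell$ periods, so $q=\ell d$. Substituting $u_k=-F\hat x_k+v_k$ parametrizes all trajectories, and
$$z=Z_0x_0+Z_vv+Z_ww .$$
By (2) and (4), $Z_v$ is injective. Put
$$\mathcal M=Z_v^*Z_v,\qquad \Pi=I-Z_v\mathcal M^{-1}Z_v^*,\qquad T=\Pi Z_w .$$
Then $\min_v\|z\|=\|\Pi Z_0x_0+Tw\|$. If $\|T\|<1$, it follows that
$$\max_w\min_v\big(\|z\|^2-\|w\|^2\big)=x_0^*\hat Px_0,\qquad \hat P=Z_0^*\Pi(I-TT^*)^{-1}\Pi Z_0. \tag{6}$$

**Theorem 1.** Let the shifts be $\alpha$-good, and let
$$\ell\ge1+\frac{64}{\alpha\mu^2}\ln\frac{2048}{\alpha\mu^4\varepsilon}.$$
Then $\sqrt{1-\mu}\,\gamma_*\le\|T\|\le\gamma_*$. If $\|T\|^2\le1-\mu$, then (1) has a stabilizing solution with $P_0\preceq P\preceq(4/\mu)P_0$, and
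$$(1-\varepsilon)P\preceq\hat P\preceq P .$$

*Proof.* Let $P\succeq0$ solve (1). The feedback $u=-R^{-1}B^TP\hat x$ is well defined by Lemma 1, and (5) gives $\|z\|^2-\|w\|^2\le V(x_0)$. Hence $\|T\|\le1$, and $\hat P\preceq P$ whenever $\hat P$ is defined. Scaling $D$ gives $\|T\|\le\gamma_*$.

Now assume $\|T\|^2\le1-\mu$. Replace $D$ by $tD$ with $0\le t\le1$, which preserves this assumption. For a stabilizing solution $P$, the *saddle trajectory* from $x_0$ uses
$$u^s=-R^{-1}B^TP\hat x^s,\qquad w^s=tD^TP\hat x^s .$$
It decays geometrically. Polarizing (5) shows that, for every other trajectory and over any $k$ stages,
$$\langle z^s,z\rangle-\langle w^s,w\rangle=(x_0^s)^*Px_0-(x_k^s)^*Px_k. \tag{7}$$
Over infinitely many periods, define
$$\mathcal E(x_0)=\|z^s\|^2,\qquad \mathcal F(x_0)=\|z^s\|^2+\|w^s\|^2 .$$
By (5), $V=\mathcal E-\|w^s\|^2$.

Put $\Theta=4/\mu$. Call $t$ *regular* if there is a stabilizing solution $P\succ0$ with $\mathcal E\le\Theta V$. The value $t=0$ is regular. Parts 1 and 2 concern any regular $t$.

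**Part 1: decay.** Apply (7) to the optimal attack-free feedback trajectory from $x_0$, whose energy is $V_0(x_0)$. This gives $V\le\sqrt{\mathcal EV_0}$. Therefore
$$V\le\Theta V_0,\qquad V\le\mathcal F\le2\Theta V\le2\Theta^2V_0 .$$

Over the first period, there is a trajectory from zero with attack $w^s$ and $\|z\|\le\|w^s\|$. To obtain it, extend this attack by zero and use $\|T\|\le1$. Subtracting it from the saddle trajectory gives an attack-free trajectory from $x_0$. Hence
$$\alpha V_0(x_0)\le2\big(\mathcal F(x_0)-\mathcal F(x_d^s)\big),$$
and so
$$\mathcal F(x_d^s)\le(1-\sigma)\mathcal F(x_0),\qquad\sigma=\alpha\mu^2/64. \tag{8}$$
Let $x'$ be the saddle state after $\ell-1$ periods, and put $\eta=2\Theta e^{-\sigma(\ell-1)}$. By (8) and the choice of $\ell$,
$$V(x')\le\mathcal F(x')\le\eta V(x_0),\qquad \eta\Theta/\alpha\le\varepsilon\mu^2/64. \tag{9}$$

**Part 2: the bound improves.** Let $w'$ equal $w^s$ for $\ell-1$ periods and zero in the last period. The best response to $w'$ from zero has output $z^1$ with $\|z^1\|^2\le(1-\mu)\|w'\|^2$. Its last period is attack-free. So its state $x^1$ after $\ell-1$ periods satisfies
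$$V(x^1)\le\Theta V_0(x^1)\le\Theta\|w'\|^2/\alpha .$$
Apply (7) over $\ell-1$ periods, and use (9) and $V\le\mathcal E$:
$$\|w'\|^2=\langle z^s,z^1\rangle+x'^*Px^1\le\|w'\|\big(\sqrt{1-\mu}+\mu/8\big)\sqrt{\mathcal E(x_0)} .$$
It follows that
$$\|w^s\|^2\le\|w'\|^2+\eta\mathcal E(x_0)\le(1-\mu/2)\mathcal E(x_0).$$
Thus $\mathcal E\le(\Theta/2)V$.

**Part 3: continuation.** At a stabilizing solution, the derivative of (1) in $P$ is an invertible Lyapunov operator. So $P$ and $\mathcal E$ extend continuously to nearby $t$. By Part 2, the regular set is open in $[0,1]$.

Along a convergent sequence of regular values, $P_0\preceq P\preceq\Theta P_0$. A subsequence therefore converges to a positive definite solution. Its closed-loop matrix $A_c$ has spectrum in the closed left half-plane. By (8) and continuity, $\beta(A_c)$ has spectral radius at most $\sqrt{1-\sigma}$. Since $|\beta|=1$ on the imaginary axis, $A_c$ is Hurwitz. The inequality $\mathcal E\le\Theta V$ passes to the limit, so the regular set is closed. Hence $t=1$ is regular.

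We have shown that $\|T\|^2\le1-\mu$ implies $\gamma_*\le1$. Scaling $D$ gives $\sqrt{1-\mu}\,\gamma_*\le\|T\|$.

**Part 4: the value.** Let the attacker play $w'$ from $x_0$. Take any response, and let $\bar x$ be its state after $\ell-1$ periods. Over these periods, $\|z\|^2\ge2\operatorname{Re}\langle z^s,z\rangle-\|z^s\|^2$, so (7) gives
$$\|z\|^2-\|w'\|^2\ge V(x_0)+V(x')-2\operatorname{Re}x'^*P\bar x .$$
The last period adds at least $\alpha V_0(\bar x)\ge(\alpha/\Theta)V(\bar x)$. Minimizing over $\bar x$ and using (9),
$$x_0^*\hat Px_0\ge V(x_0)-(\Theta/\alpha)V(x')\ge(1-\varepsilon)V(x_0).\qquad\blacksquare$$

**Remark 2.** Goodness involves neither the attacker nor high accuracy. Changing the weights by a bounded factor may move all $Nn$ closed-loop poles, but it changes $\alpha$ only by a bounded factor. This is why unequal weights can be handled.

## IV. Decomposition of the Strategies

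### A. Choice of the Shifts

Write an attack-free trajectory over one period as $u=-R^{-1}B^TP_0\hat x+v'$. Let $z'$ and $e'$ be the output and final state of the trajectory with the same $v'$ and zero initial state. Then $x_d=e+e'$, where $e=\beta(A_\circ)x_0$. Applying (5) with $D=0$ to both trajectories gives
$$\|z\|^2=V_0(x_0)-V_0(e)-2\operatorname{Re}e^*P_0e'+\|z'\|^2. \tag{10}$$
This identity holds for any linear-quadratic regulator problem.

**Lemma 3.** In case (N), there are $d=O(n\log\kappa)$ shifts that are $1/(4\chi)$-good. They are obtained from $O(\log\kappa)$ Riccati equations of order at most $n$.

*Proof.* Let $V_\lambda$ be the optimal cost of one agent with weights $(\lambda^2C_1^TC_1,R_0)$. Solve this problem for each $\lambda_l=2^l/\kappa$ in $[1/\kappa,\kappa]$. As shifts, take the negatives of all the resulting closed-loop eigenvalues, with multiplicity.

By the Cayley–Hamilton theorem, $\beta$ annihilates each of these closed-loop matrices. So (10), with $e=0$, shows that one period of problem $\lambda_l$ costs at least $V_{\lambda_l}$. For $\lambda_l\le\lambda\le2\lambda_l$, one period of problem $\lambda$ then costs at least $V_{\lambda_l}\ge V_\lambda/4$.

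Expand a network trajectory in an orthonormal eigenbasis of $H$. Each component is a single-agent trajectory, so
$$\|z\|^2\ge\sum_\lambda\big(\lambda^2\|C_1\hat x^\lambda\|^2+\|u^\lambda\|_{R_0}^2\big)\ge\frac14\sum_\lambda V_\lambda(x_0^\lambda)\ge\frac{V_0(x_0)}{4\chi}.\qquad\blacksquare$$

The eigenbasis is used only in the proof. Different agents admit no such expansion. For them we show instead that the coupling cannot create lightly damped modes away from $\Omega$.

**Lemma 4.** In case (E), there are $d=O(|\Omega|n^2\zeta^{-1}\log^2\kappa)$ explicit shifts that are $1/2$-good. They can be chosen to avoid the zeros of all the $\phi_i$.

*Proof.* By (2), $2\operatorname{Re}x^*(P_0+S)A_\circ x\le-|x|^2/\bar\kappa$. Hence $\|(\mathrm j\omega I-A_\circ)^{-1}\|\le4\bar\kappa^2$ for all real $\omega$. Let $\rho=\kappa^{O(1)}$ bound both this norm and $\|A_\circ\|$. Put
$$\vartheta=\frac{\zeta}{4n},\qquad\Delta(\omega)=\operatorname{dist}(\omega,\Omega),\qquad h(\omega)=\max\Big\{\vartheta\Delta(\omega),\frac1{2\rho}\Big\}.$$
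We claim that
$$\|(sI-A_\circ)^{-1}\|\le\kappa^{O(n)}\quad\text{if }|s|\le2\rho\text{ and }|\operatorname{Re}s|\le h(\operatorname{Im}s). \tag{11}$$

Write $\omega=\operatorname{Im}s$. If $h(\omega)=1/(2\rho)$, a Neumann series proves (11).

Otherwise, consider $\Phi_i(s)=\phi_i(s)\phi_i(-s)/R_i$. It has at most $4n$ poles and zeros $a$, namely those of $\phi_i$ and their mirror images in the imaginary axis. By (E), each satisfies $|\mathrm j\omega-a|\ge\zeta\Delta(\omega)$. Thus $(s-a)/(\mathrm j\omega-a)$ is within $1/(4n)$ of $1$, and its argument has modulus at most $\pi/(8n)$. Since $\Phi_i(\mathrm j\omega)>0$, we obtain $\operatorname{Re}\Phi_i(s)\ge0$. With $\Phi=\operatorname{diag}(\Phi_i)$, it follows that
$$\big\|(I+H^{1/2}\Phi(s)H^{1/2})^{-1}\big\|\le1. \tag{12}$$

The regulator Hamiltonian is $\mathcal H=\mathcal H_0-UW$, where
$$\mathcal H_0=\begin{bmatrix}A&-BR^{-1}B^T\\0&-A^T\end{bmatrix},\qquad U=\begin{bmatrix}0\\C^TH^{1/2}\end{bmatrix},\qquad W=\begin{bmatrix}H^{1/2}C&0\end{bmatrix}.$$
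The distance from $s$ to the eigenvalues of $\pm A_i$ is at least $(\zeta-\vartheta)\Delta(\omega)\ge1/\rho$. For a $k\times k$ matrix, $\|M^{-1}\|\le\|M\|^{k-1}/|\det M|$. Applying this to each agent gives $\|(sI-\mathcal H_0)^{-1}\|\le\kappa^{O(n)}$.

Also, $W(sI-\mathcal H_0)^{-1}U=H^{1/2}\Phi(s)H^{1/2}$. The Woodbury formula and (12) therefore give $\|(sI-\mathcal H)^{-1}\|\le\kappa^{O(n)}$. The claim follows from
$$\mathcal H\begin{bmatrix}I\\P_0\end{bmatrix}=\begin{bmatrix}I\\P_0\end{bmatrix}A_\circ .$$

By (11), the spectrum of $A_\circ$ lies in
$$\mathcal D=\{s:|s|<2\rho,\ \operatorname{Re}s<-h(\operatorname{Im}s)\}.$$
The boundary of $\mathcal D$ has length $O(\rho)$, and the resolvent is at most $\kappa^{O(n)}$ on it. Take the shifts
$$\theta2^l+\mathrm j\omega_0,\qquad\omega_0\in\Omega,\quad l\in\mathbb Z,\quad|l|\le\log_2(4\rho),$$
each repeated $\nu$ times. All but finitely many $\theta\in[1,2]$ avoid the zeros of the $\phi_i$.

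For $s\in\partial\mathcal D$, choose $\omega_0\in\Omega$ nearest to $\operatorname{Im}s$ and put $s'=s-\mathrm j\omega_0$. Then $1/(2\rho)\le|s'|\le2\rho$ and $-\operatorname{Re}s'\ge\vartheta|s'|/2$. Some $r=\theta2^l$ lies within a factor 2 of $|s'|$. Its factor in $\beta$ satisfies
$$\Big|\frac{r+s'}{r-s'}\Big|^2=1-\frac{4r|\operatorname{Re}s'|}{|r-s'|^2}\le1-\frac\vartheta3 .$$
The other factors have modulus at most 1. Cauchy's formula gives
$$\|\beta(A_\circ)\|\le\kappa^{O(n)}e^{-\nu\vartheta/6},$$
which is at most $1/(2\bar\kappa^2)$ for some $\nu=O(n^2\zeta^{-1}\log\kappa)$.

Finally, (2) and (4) give $\|z'\|^2\ge e'^*Se'$ in (10). Minimizing over $e'$,
$$\|z\|^2\ge V_0(x_0)-e^*(P_0+P_0S^{-1}P_0)e\ge V_0(x_0)-2\bar\kappa^3|e|^2\ge\tfrac12V_0(x_0).\qquad\blacksquare$$

### B. Computation Decomposition

For fixed block size, the next lemma follows from [15]. Our blocks grow with the number of stages, so we give a proof that tracks their size.

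**Lemma 5.** Let $M_i\succeq0$ be Hermitian $k\times k$ matrices, and suppose that
$$\mathcal K=L\otimes I_k+\operatorname{diag}(M_i)\succ0 .$$
With probability at least $0.999$, an $\varepsilon$-inverse of $\mathcal K$ can be built and applied in $mk^3\operatorname{polylog}(m)\log(2/\varepsilon)$ operations. The random choices depend only on the graph.

*Proof.* Treat the connected components separately. Let $\psi=\operatorname{polylog}m$ bound the logarithmic factors in F2 and F3, with $\pi_0$ inverse polynomial in $m$. Consider a connected graph with $m'$ edges and a parameter $t$. If $m'\le t$, invert directly. Otherwise, reduce the graph as follows.

*A rooted forest.* Take the tree from F2 and root it. Give node $u$ the load $\sum_{e\ni u}a_e\operatorname{res}(e)$. The total load is at most $2\psi m'$. Working upwards, mark a node and cut off its remaining subtree whenever that subtree has load above $2\psi t$. Add the root, and close the marked set under lowest common ancestors.

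The resulting *core* has at most $4m'/t$ nodes. Each component $\mathcal U$ of the tree minus the core has load at most $2\psi t$ and at most two core neighbors.

If $\mathcal U$ has two core neighbors, call the tree path between them its *spine*. For a spine edge $f$, let $c(f)$ be the total weight of the graph edges that have an end in $\mathcal U$ and whose tree paths use $f$. Delete a spine edge $f_{\mathcal U}$ minimizing $c$. Then
$$c(f_{\mathcal U})\operatorname{res}(\text{spine})\le\sum_{f\in\text{spine}}c(f)/a_f\le\operatorname{load}(\mathcal U). \tag{13}$$
Also delete tree edges joining two core nodes. This leaves a forest, with Laplacian $L_F$, in which each node $u$ is joined to exactly one core node $r(u)$.

Call $e=uv$ *crossing* if $r(u)\ne r(v)$. Let $L'$ be the Laplacian with an edge $r(u)r(v)$ of weight $a_e$ for each crossing edge.

*Comparison.* For a scalar potential $\xi$, let $E_{\mathcal U}$ be its energy on the forest edges that meet $\mathcal U$. For $u\in\mathcal U$, Cauchy–Schwarz gives
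$$|\xi_u-\xi_{r(u)}|^2\le\operatorname{res}(u,r(u))\,E_{\mathcal U}.$$
The tree path of a crossing edge $e$ at $u$ passes through $r(u)$ or uses $f_{\mathcal U}$. In the first case, $\operatorname{res}(u,r(u))\le\operatorname{res}(e)$. In the second, $\operatorname{res}(u,r(u))\le\operatorname{res}(e)+\operatorname{res}(\text{spine})$. Each edge has two ends, so (13) gives, with $\Lambda=6\psi t$,
$$\sum_{e\text{ crossing}}a_e\sum_{u\in e}|\xi_u-\xi_{r(u)}|^2\le\sum_{\mathcal U}3\operatorname{load}(\mathcal U)E_{\mathcal U}\le\Lambda\,\xi^*L_F\xi .$$

The tree path of a non-crossing edge uses only forest edges that meet the components of its ends. These edges therefore have total energy at most $\Lambda\,\xi^*L_F\xi$. Splitting each crossing difference into three terms yields
$$L\preceq4\Lambda L_F+3L',\qquad L'\preceq3L+3\Lambda L_F .$$
Since $L_F\preceq L$,
$$\tfrac14L\preceq\Lambda L_F+L'\preceq7\Lambda L .$$

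*Recursion.* Use F3 to replace $L'$ by $L''$, which has at most $4\psi m'/t$ edges. Then
$$(\Lambda L_F+L'')\otimes I_k+\operatorname{diag}(M_i)$$
is within a factor $O(\Lambda)$ of $\mathcal K$. Eliminate its non-core nodes, leaves first. Eliminating a leaf with block $M$ and edge weight $a$ adds $aI-a^2(aI+M)^{-1}\succeq0$ to its parent's block. So the remaining system has the same form as $\mathcal K$, on the graph of $L''$.

By F1, a $\frac12$-inverse of $\mathcal K$ needs $O(\sqrt{\psi t})$ applications of a $\frac12$-inverse of the smaller system. Take $t$ to be a large constant times $\psi^3$. The number of calls times the size ratio $4\psi/t$ is then at most $\frac12$, so the work decreases geometrically across levels. Each level is constructed once. A final use of F1 gives accuracy $\varepsilon$. ∎

**Algorithm 1.**

1. Choose the shifts from Lemma 3 or 4, and choose $\ell$ from Theorem 1.
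2. Build an $\varepsilon'$-inverse $\mathcal Z$ of $\mathcal M$. Put $\tilde\Pi=I-Z_v\mathcal ZZ_v^*$ and $\tilde T=\tilde\Pi Z_w$.
3. Estimate $\|\tilde T\|$ by the power method, and return it as $\tilde\gamma$.
4. For a real vector $x$, return
$$\tilde Px=\operatorname{Re}\Big(Z_0^*\tilde\Pi\sum_{k<k_0}(\tilde T\tilde T^*)^k\,\tilde\Pi Z_0x\Big).$$

The network matrices are only applied to vectors and are never formed. The parameters $\varepsilon'$ and $k_0$ are set in the next proof.

**Theorem 2.** Under Assumptions 1 and 2, all three parts of Problem 1 can be solved, with probability at least $0.99$, in
$$m\,\mathcal P\operatorname{polylog}m$$
arithmetic operations. Each evaluation of $\tilde Px$, or of the feedback, satisfies the same bound.

*Proof.* By Theorem 1 and Lemmas 3 and 4, there are $q=\mathcal P$ stages. The dynamics (3) decouple across agents. Hence products with $Z_0,Z_v,Z_w$ and their adjoints cost $m\mathcal P$.

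**Part 1: inverting $\mathcal M$ in case (N).** Let $G_y$ and $G_u$ be the Gram matrices of the single-agent maps $v\mapsto(C_1\hat x_k)_k$ and $v\mapsto(R_0^{1/2}u_k)_k$. Then
$$\mathcal M_0\preceq\mathcal M\preceq\chi\mathcal M_0,\qquad\mathcal M_0=H^2\otimes G_y+I\otimes G_u .$$
Since $G_y+G_u\succ0$, one congruence of order at most $qn$ diagonalizes both Gram matrices. It turns $\mathcal M_0$ into a direct sum of blocks $a_l^2H^2+b_l^2I$ with $a_l,b_l\ge0$. Each block is within a factor 2 of $H_l^2$, where $H_l=a_lH+b_lI$.

Lemma 5 gives a $1/(2\kappa)$-inverse $\mathcal Z_l$ of $H_l$. The condition number of $H_l$ is at most $\kappa^2$, so $\|\mathcal Z_lH_l-I\|\le\frac12$. Hence
$$\tfrac14H_l^{-2}\preceq\mathcal Z_l^2\preceq\tfrac94H_l^{-2}.$$
This preconditions $\mathcal M$ within a factor $18\chi$, and F1 gives $\mathcal Z$.

**Part 2: inverting $\mathcal M$ in case (E).** Over the $q$ stages, with zero initial state and no attack, write $y_i=Y_iv_i$ and $u_i=U_iv_i$. The matrix $Y_i$ is triangular, with diagonal entries $C_i(p_kI-A_i+B_iF_i)^{-1}B_i$. These are nonzero, because state feedback preserves the numerator of $\phi_i$ and the shifts avoid its zeros. With $Y=\operatorname{diag}(Y_i)$,
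$$\mathcal M=Y^*\Big(L\otimes I_q+\operatorname{diag}\big(g_iI+R_i(U_iY_i^{-1})^*U_iY_i^{-1}\big)\Big)Y .$$
Lemma 5 applies to the middle matrix, and congruence preserves relative accuracy.

**Part 3: accuracy.** In both cases, $\|\tilde\Pi-\Pi\|\le\varepsilon'$. For $v=0$, applying (4) to the Lyapunov matrix of $A-BF$ gives
$$\|\hat x\|^2\le\kappa|x_0|^2+2\kappa\|\hat x\|\|Dw\| .$$
With Lemma 1, this yields $\|Z_0\|\le\kappa^{O(1)}$ and $\|Z_w\|\le\kappa^{O(1)}\gamma_*$. Therefore
$$\|\tilde T-T\|\le\varepsilon'\kappa^{O(1)}\gamma_* .$$
Take $\varepsilon'=(\mu\varepsilon/\kappa)^c$ for a large absolute constant $c$. Theorem 1 and F4, used with $\mu/4$, solve Problem 1(1).

Suppose $\gamma_*^2\le1-\mu$. Then $\|T\|^2\le1-\mu$ and $\|\tilde T\|^2\le1-\mu/2$. By (6) and the resolvent identity, the Hermitian matrix inside Step 4 differs from $\hat P$ by at most
$$\kappa^{O(1)}\big(\varepsilon'/\mu^2+e^{-\mu k_0/2}/\mu\big).$$
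This is at most $\varepsilon/2$ for some $k_0=\mathcal P$. Using Theorem 1 with accuracy $\varepsilon\mu/(8\bar\kappa)$ gives $\|\hat P-P\|\le\varepsilon/2$. Taking the real part does not increase the error. This solves Problem 1(2).

**Part 4: the closed loop.** If $\gamma_*>0$, use Problem 1(1) with a smaller $\mu$ to find
$$\gamma\in[(1+\mu/4)\gamma_*,\ (1+\mu/2)\gamma_*].$$
Replace $D$ by $D/\gamma$. The new game has margin at least $\mu/4$, and $\|D\|\le\bar\kappa$. If $\gamma_*=0$, then $D=0$ and no scaling is needed.

Compute $\tilde P$ to accuracy $\varepsilon_1$ and apply $u=-R^{-1}B^T\tilde Px$. Then $|u+R^{-1}B^TPx|_R^2\le\kappa^3\varepsilon_1^2|x|^2$. Put $\eta=4\kappa^3\bar\kappa\varepsilon_1^2$. Combining (1), (2) and the bound $2x^TSDw\le|x|^2/(2\bar\kappa)+2\bar\kappa^5|w|^2$ gives
$$\frac d{dt}x^T(P+\eta S)x\le-(1-\eta)|z|^2+(1+2\eta\bar\kappa^5)|w|^2-\kappa^3\varepsilon_1^2|x|^2 .$$
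For $\varepsilon_1=(\mu/\kappa)^c$, the loop is exponentially stable and its gain is at most $1+\mu/4$. Undoing the scaling gives gain at most $(1+\mu)\gamma_*$. ∎

### C. Distributed Implementation

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\gamma_*^2\le1-\mu$, and let $\underline\lambda I\preceq H\preceq\bar\lambda I$. Suppose each agent knows its own state, model, weights and incident edge weights. Suppose also that all agents know $\underline\lambda,\bar\lambda$ and the common design parameters, including $\theta$ in case (E).

Then the agents can evaluate their components of a fixed $\tilde Px$, with $\|\tilde P-P\|\le\varepsilon$, in $\mathcal P\sqrt{\bar\lambda/\underline\lambda}$ rounds of neighbor communication. Each message contains $\mathcal P$ numbers.

*Proof.* Outside Lemma 5, Steps 1, 2 and 4 use only local computations and products with $H$ or the weighted incidence matrix and its transpose. Each such product takes one round.

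Up to scaling, every nontrivial call to Lemma 5 concerns a matrix $H\otimes I+\operatorname{diag}(M_i)$ with $M_i\succeq0$. This is within a factor $\bar\lambda/\underline\lambda$ of $\operatorname{diag}(\underline\lambda I+M_i)$, which the agents invert locally. Replace each call by F1 with this preconditioner. ∎

**Remark 3.** In case (N), one more Chebyshev solve recovers $x=(H^{-1}\otimes I)\delta$ to the required accuracy, so neighbor errors suffice. The decoupling algorithm of [1] uses messages with order $N^2$ entries. Like that algorithm, the present one presumes that communication is fast relative to the plant. Delays are not analyzed here.

### D. The Role of the Weight Ratio

The following reduction is in the spirit of Kyng and Zhang [22].

**Theorem 4.** Suppose that, in case (N), Problem 1(2) could be solved and its procedure applied in $m\operatorname{polylog}(m\kappa/\varepsilon)$ operations for every $\chi$. It suffices to suppose this for single integrators with $D=0$. Then every nonsingular real system $M\xi=b$ with $m_0$ nonzero entries could be solved to relative accuracy $\varepsilon_0$ in $m_0\operatorname{polylog}(m_0\operatorname{cond}(M)/\varepsilon_0)$ operations.

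*Proof.* Scale $M$ so that its largest absolute row or column sum is $\frac12$. Split it entrywise as $M=M^+-M^-$, and put
$$\hat M=\begin{bmatrix}M^+&M^-\\M^-&M^+\end{bmatrix},\qquad H=\begin{bmatrix}I&-\hat M\\-\hat M^T&I\end{bmatrix}.$$
Then $H$ is a pinned Laplacian with $O(m_0)$ entries and spectrum in $[\frac12,\frac32]$. Give the first half of the agents weights $Q_i=R_i=1$. Give the second half weights $Q_i=\eta$ and $R_i=\tau^2$, where $\eta,\tau<1$.

For single integrators, $P=R^{1/2}(R^{-1/2}QR^{-1/2})^{1/2}R^{1/2}$. Here
$$R^{-1/2}QR^{-1/2}=W^TW+O(\eta/\tau^2),\qquad W=\begin{bmatrix}I&-\hat M/\tau\end{bmatrix}.$$
Use the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ and the identity $(W^TW)^{1/2}=W^T(WW^T)^{-1/2}W$. They show that the upper-left block of $P$ is
$$\tau(\tau^2I+\hat M\hat M^T)^{-1/2}+O(\sqrt\eta/\tau).$$

On vectors of the form $(b,-b)$, the matrix $\hat M\hat M^T$ acts as $MM^T$. Two products with $\tilde P$ therefore approximate $c=(\tau^2I+MM^T)^{-1}b$. The vector $M^Tc$ approximates $M^{-1}b$ with relative error at most $\tau^2\|M^{-1}\|^2$. Choose $\tau$, and then $\eta$ and $\varepsilon$, polynomially small in $\varepsilon_0/(m_0\operatorname{cond}(M))$. Then $\kappa$ is polynomially bounded as well. ∎

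## V. Multi-Vehicle Cooperation Example

The feedback-linearized vehicles of [1] are planar double integrators. If each vehicle tunes positive definite weights $Q_i,R_i$ within a fixed ratio, case (N) applies, with arbitrary attack weights.

A mixed fleet can be modeled on each axis by
$$\phi_i(s)=\frac1{s(m_is+c_i)(\tau_is+1)},$$
with mass $m_i>0$, drag $c_i\ge0$ and actuator lag $\tau_i>0$. All poles are real and there are no zeros. With the edge cost, case (E) therefore applies with $n=3$, $\Omega=\{0\}$ and $\zeta=1$. The spread of masses, lags and control weights affects the running time only through $\log\kappa$.

For unit edge weights and pinning gains in $\{0,1\}$, we have $\|H\|\le2N$ and $\|H^{-1}\|\le N^2$. Suppose the vehicle parameters and weights lie in a fixed compact range. Then, for either fleet and any graph connected to the leader, a feedback within one percent of the optimal $H_\infty$ level can be built and evaluated in $m\operatorname{polylog}m$ operations.

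## VI. Conclusion

For the two classes considered, the coalitional game with ordinary energy weights can be solved in nearly linear time on every undirected graph connected to the leader. The reason is that polylogarithmically many stages, shared by all agents, capture both the value and the feasibility threshold of the infinite-horizon game.

The bounds are asymptotic and assume exact arithmetic. Their polynomial factors have not been optimized, and no numerical experiments are reported. Theorem 4 explains the dependence on the weight ratio. Whether the polynomial dependence on $1/\mu$ and $|\Omega|/\zeta$ is necessary is not settled here.
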